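\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\begin{document}
\title{The Severity of Braess's Paradox in Attack and Defense Games on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the attack and defense game of Bloch et al.~\cite{bcd}, new links can make the attacker worse off. We determine how far they can lower her highest equilibrium payoff. If all marginal costs of protection are concave, the payoff falls by a factor of at most $4\sqrt6/9\approx1.089$ in every network, and a triangle with quadratic costs attains this bound. If the defenders share a cost function $c$, the factor is bounded over all networks, values and admissible losses if and only if $c(x)=\Omega(x^2)$ near $0$. For $c(x)=x^{p+1}/(p+1)$ with $p>1$, the worst factor with $n$ defenders is asymptotic to an explicit constant times $n^{(p-1)/2}$. We also show that, when marginal costs are log-concave, at most two new links at the attacker's node lower her payoff as much as any set of links can. For quadratic costs, the best links to add can be found in $O(n^2)$ arithmetic operations, while deciding whether the removal of some links benefits the attacker is NP-complete.
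\end{abstract}

\section{Introduction}

A smuggler who wants to reach a distant country has to cross other countries on the way, and each of them decides alone how much to spend on inspections. A new road or shipping line gives the smuggler more options. It also changes who inspects. A country that used to rely on its neighbours may now protect itself so well that the smuggler loses from the new connection.

Bloch, Chatterjee, and Dutta~\cite{bcd} model this situation as a game between an attacker, who picks a target and a path to it, and $n$ defenders, who pick interception probabilities. They show that an added link may indeed harm the attacker, and they compare this effect to Braess's paradox~\cite{braess}. Ka\'zmierowski and Dziubi\'nski~\cite{kd} study the computation of a Nash equilibrium (NE) of this game on a fixed network and give an $O(n^4)$ algorithm for quadratic costs. We ask how much of the attacker's payoff can be taken away by giving her more routes, and which routes achieve this. To our knowledge, no bound on the size of the effect was known, and neither was the complexity of detecting it.

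\paragraph{Our Contribution}

Let $U(G)$ be the attacker's highest equilibrium payoff on network $G$. For connected networks $H\subseteq G$ on the same nodes, we call $U(H)/U(G)$ the \emph{Braess ratio}. Under the standing assumptions of the model, recalled in Section~\ref{sec:model}, we prove the following.

\begin{enumerate}
\item If all marginal costs are log-concave, then no set of new links lowers $U$ more than the best set of at most two links at the attacker's node. If they are concave, one link suffices (Theorem~\ref{th:two}). Neither number can be reduced, and without log-concavity $n-1$ links may be needed.
\item If all marginal costs are concave, the Braess ratio is at most $4\sqrt6/9$, however many nodes there are and however many links are added. The defenders may have different cost functions. We obtain the exact bound for every upper limit on the defenders' losses relative to their marginal costs of perfect protection. It is always attained with two defenders and quadratic costs (Theorem~\ref{th:concave}).
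\item For a common cost function $c$, the ratio is bounded over all games if and only if $\liminf_{x\to0}c(x)/x^2>0$. When this limit is $0$, we give the exact worst case for every upper limit on the losses (Theorem~\ref{th:common}). Unbounded ratios require losses at or near the largest level that the model admits.
\item For costs $x^{p+1}/(p+1)$ with $p>1$, we find the worst ratio with $n$ defenders up to a factor $1+o(1)$ (Theorem~\ref{th:power}). For cubic costs it is about $0.202\sqrt n$. It is attained asymptotically by closing a line into a cycle.
\item For quadratic costs, the links whose addition minimizes $U$ can be found in $O(n^2)$ arithmetic operations, but it is NP-complete to decide whether removing links can increase $U$ (Theorems~\ref{th:add} and~\ref{th:remove}).
\end{enumerate}

Quadratic costs, which are the main case in~\cite{bcd,kd}, are thus a threshold. Among power costs they are the last for which the paradox is bounded.

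\paragraph{Related Work}

The closest works are~\cite{bcd} and~\cite{kd}. Our starting point, Lemma~\ref{lem:payoff}, rewrites the first-order conditions of~\cite{bcd} and the network reduction of~\cite{kd} in terms of bottleneck paths~\cite{pollack}. We prove it in full, but we do not count it among our contributions.

The questions we ask are modelled on those studied for selfish routing. There, with a single source and sink, the Braess ratio is at most $4/3$ for affine latencies~\cite{rt}. For general latencies it can grow linearly with the number of nodes, and choosing the links to remove is NP-hard~\cite{roughgarden}. Adding $k$ links costs a factor of at most $k+1$, and this is tight~\cite{lrtw}, so no counterpart of our two-link theorem holds for routing. The bound $4/3$ comes from a comparison with the socially optimal flow. Our proofs compare the two equilibria directly. A recent study of Braess's paradox in a security application~\cite{cm} also concerns congestion, and the efficiency of games with many selfish defenders is studied in a different model in~\cite{lsv}.

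Two of our tools are adapted from other areas. Lemma~\ref{lem:peak} is a version of the fact that, under a monotone hazard rate, the monopoly price sells with probability at least $1/e$ (see, e.g.,~\cite{hms}). The layers of literals in the proof of Theorem~\ref{th:remove} follow the hardness proof for disjoint connected subgraphs in~\cite{hpw}.

\section{The Model}\label{sec:model}

We use the game of~\cite{bcd} in the formulation of~\cite{kd}. A \emph{network} is a connected undirected graph on $\{0\}\cup[n]$. Node $0$ is the attacker and the nodes in $[n]=\{1,\dots,n\}$ are the defenders. Defender $j$ has a \emph{value} $b_j>0$ to the attacker, a \emph{loss} $d_j>0$, and an increasing, differentiable, strictly convex cost function $c_j$ on $[0,1]$ with $c_j(0)=0$.

All players move simultaneously. Each defender $j$ selects an interception probability $x_j\in[0,1]$ and pays $c_j(x_j)$. The attacker selects, possibly at random, a simple path $0,v_1,\dots,v_k$. Its last node is the target. The attack \emph{reaches} the target with probability $\prod_{i<k}(1-x_{v_i})$ and \emph{succeeds} with probability $\prod_{i\le k}(1-x_{v_i})$. A successful attack on $j$ gives $b_j$ to the attacker and $-d_j$ to defender $j$, and does not affect the other defenders. We keep the two assumptions made in~\cite{kd}.

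\begin{assumption}\label{ass:cost}
Every defender $j$ has $c_j'(0)=0$ and $d_j\le c_j'(1)$.
\end{assumption}

\begin{assumption}\label{ass:distinct}
The values are pairwise distinct.
\end{assumption}

By \emph{quadratic costs} we mean $c_j(x)=x^2/2$ for all $j$. The game always has a NE~\cite{bcd}. We write $U(G)$ for the attacker's highest NE payoff on network $G$. As we will see, all equilibria give her this payoff whenever $d_j<c_j'(1)$ for all $j$.

\begin{definition}[Braess ratio]
Fix the values, losses and costs. For networks $H\subseteq G$ on the same nodes with $U(G)>0$, the Braess ratio is $U(H)/U(G)$.
\end{definition}

Multiplying all values by a positive constant multiplies $U$ by the same constant. We will often use this to set $U(G)=1$.

\section{Properties of the Nash Equilibria}

\subsection{Barriers}

The \emph{barrier} $\tau_j(G)$ of defender $j$ is the minimum, over all paths from $0$ to $j$, of the largest value of an interior node of the path. It is $0$ if $j$ is a neighbour of $0$. Adding links can only lower barriers. We call $j$ \emph{exposed} if $\tau_j(G)<b_j$. For $S\subseteq[n]$, let $G+S$ be $G$ with the links $\{0,j\}$, $j\in S$, added.

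\begin{lemma}\label{lem:barrier}
Let $G$ be a network.
\begin{enumerate}
\item[(a)] If $\tau_j(G)>0$, then the defender whose value is $\tau_j(G)$ is exposed.
\item[(b)] Every exposed defender $k$ has a \emph{chain}: a sequence $k_1,\dots,k_r=k$ of defenders with increasing values such that $\tau_{k_1}(G)=0$ and $\tau_{k_i}(G)=b_{k_{i-1}}$ for $i>1$.
\item[(c)] If all defenders in $S$ are exposed, then $\tau_j(G+S)=\tau_j(G)$ for every $j\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a path that attains $\tau_j(G)$ and stop at its most valuable interior node. By Assumption~\ref{ass:distinct}, all earlier defenders have smaller values. Repeated use of (a) gives (b).

For (c), it suffices to add one link $\{0,m\}$ at a time. A path to $j\ne m$ that uses this link has $m$ as an interior node. Replace the link by a path from $0$ to $m$ in $G$ whose interior values are below $b_m$. The result is a walk to $j$ in $G$ with the same largest interior value, and this walk contains a path to $j$. \qed
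\end{proof}

\subsection{The Equilibrium Payoff}

Write $z^+=\max\{z,0\}$. For $\theta\ge0$ and $u>0$ define
\[
g_j=\frac{c_j'}{d_j},\qquad
f_j(\theta)=g_j\big((1-\theta/b_j)^+\big),\qquad
\ell_j(\theta)=\theta f_j(\theta),
\]
\[
\theta_j^G(u)=\max\{u,\tau_j(G)\},\qquad
L_G(u)=\sum_{j\in[n]}\ell_j\big(\theta_j^G(u)\big).
\]
The function $g_j$ is continuous and strictly increasing, with $g_j(0)=0$ and $g_j(1)\ge1$. We call $\ell_j(\theta_j^G(u))$ the \emph{yield} of $j$ at level $u$. In equilibrium it is the part of the attacker's payoff that comes from $j$.

\begin{lemma}\label{lem:payoff}
Let $u>0$. The game on $G$ has a NE with attacker's payoff $u$ if and only if $L_G(u)=u$.
\end{lemma}

\begin{proof}
Write $\theta_j=\theta_j^G(u)$. Let $\omega_j$ be the probability that $j$ is targeted and reached. Defender $j$ maximizes the strictly concave function $-\omega_jd_j(1-x_j)-c_j(x_j)$. By Assumption~\ref{ass:cost}, $x_j$ is a best response if and only if $g_j(x_j)=\omega_j$.

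Consider a NE with payoff $u$. If $x_j>0$, then $j$ is targeted with positive probability, so the best attack on $j$ pays $u$. In particular, $x_j<1$ for all $j$. Let $\alpha_j>0$ be the largest probability with which a path reaches $j$, and let $s_j=u/\alpha_j$. No attack pays more than $u$, so $(1-x_j)b_j\le s_j$, with equality if $x_j>0$. Equivalently,
\begin{equation}\label{eq:s}
\frac{s_j}{1-x_j}=\max\{s_j,b_j\}.
\end{equation}
Along any path $0,v_1,\dots,v_k=j$ we have $s_{v_1}=u$ and $\alpha_{v_{i+1}}\ge\alpha_{v_i}(1-x_{v_i})$, that is, $s_{v_{i+1}}\le\max\{s_{v_i},b_{v_i}\}$. On a path that attains $\alpha_j$ these are all equalities. Hence $s_j=\theta_j$, and~\eqref{eq:s} gives $x_j=(1-\theta_j/b_j)^+$. The attacker targets $j$ only along paths that attain $\alpha_j$, so she targets $j$ with probability $\omega_j/\alpha_j=\ell_j(\theta_j)/u$. These probabilities sum to $1$, so $L_G(u)=u$.

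Conversely, let $L_G(u)=u$. Put $x_j=(1-\theta_j/b_j)^+$ and $r_j=\max\{\theta_j,b_j\}$, so that $1-x_j=\theta_j/r_j$. Adjacent defenders $i,j$ satisfy $\theta_j\le r_i$. A path $0,v_1,\dots,v_k=j$ therefore reaches $j$ with probability
\[
\prod_{i<k}\frac{\theta_{v_i}}{r_{v_i}}\le\prod_{i<k}\frac{\theta_{v_i}}{\theta_{v_{i+1}}}=\frac u{\theta_j}.
\]
Dijkstra's algorithm for bottleneck paths produces a spanning tree rooted at $0$ in which $\tau_j=\max\{\tau_i,b_i\}$ whenever the parent of $j$ is a defender $i$. Along the paths of this tree the inequality is an equality. So no attack on $j$ pays more than $ub_j/r_j\le u$, and the tree path pays exactly $u$ if $\theta_j<b_j$. Let the attacker use the tree path to $j$ with probability $\ell_j(\theta_j)/u$. This is a best response, and it gives $\omega_j=g_j(x_j)$ for all $j$. \qed
\end{proof}

The yield of $j$ divided by $u$ equals $\max\{1,\tau_j/u\}\,f_j(\max\{u,\tau_j\})$. As a function of $u$ it is continuous, nonincreasing, strictly decreasing where positive, and zero for $u\ge b_j$. Hence $L_G(u)=u$ has at most one positive solution, and we obtain the following.

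\begin{observation}\label{obs:compare}
For every $u>0$, the numbers $U(G)-u$ and $L_G(u)-u$ have the same sign.
\end{observation}

It remains to describe the equilibria with payoff $0$. In such a NE every neighbour $j$ of $0$ plays $x_j=1$, which requires $d_j=c_j'(1)$. So the equilibrium payoff is unique if all these inequalities in Assumption~\ref{ass:cost} are strict.

Letting $u\to0$ in $L_G(u)/u$ shows that $U(G)=0$ exactly when the most valuable defender $m$ is the only neighbour of $0$ and $g_m(1)=1$. In that case $U(H)=0$ for every network $H\subseteq G$. The condition $U(G)>0$ in the definition of the Braess ratio therefore excludes no instance of the paradox.

We will use chains through the following formula. Given a chain $k_1,\dots,k_r$ in $G$ and a level $u$, put $t_0=u$ and $t_i=\max\{u,b_{k_i}\}$. Then
\begin{equation}\label{eq:chain}
\theta^G_{k_i}(u)=t_{i-1}
\qquad\text{and}\qquad
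\ell_{k_i}(t_{i-1})=t_{i-1}\,g_{k_i}\!\left(1-\frac{t_{i-1}}{t_i}\right).
\end{equation}

\section{Reduction to Two Links}

New links lower barriers, so they can harm the attacker only where $\ell_j$ is increasing. We show that a defender in this range must be attacked with high probability. There is room for very few such defenders.

\begin{lemma}\label{lem:peak}
Let $c_j'$ be log-concave on $(0,1]$, let $0<\theta<\theta'$, and suppose that $\ell_j(\theta)<\ell_j(\theta')$. Then $\ell_j(u)\le\ell_j(\theta)$ for all $u\in(0,\theta]$, and $f_j(\theta)>1/e$. If $c_j'$ is concave, then $f_j(\theta)>1/2$.
\end{lemma}

\begin{proof}
Since $\ell_j(\theta')>0$, we have $\theta'<b_j$. The function $\log\ell_j$ is concave on $(0,b_j)$, which gives the first claim. Let $r=\theta'/\theta>1$, so that $f_j(\theta')>f_j(\theta)/r$. The function $\log f_j$ is concave on $[0,b_j)$ and $f_j(0)\ge1$. Hence
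\[
\log f_j(\theta)\ge\frac1r\log f_j(\theta')>\frac{\log f_j(\theta)-\log r}{r},
\]
and so $\log f_j(\theta)>-(\log r)/(r-1)>-1$. If $c_j'$ is concave, then $f_j$ is concave on $[0,b_j]$ and
\[
f_j(\theta)\ge1-\frac1r+\frac{f_j(\theta')}r>1-\frac1r+\frac{f_j(\theta)}{r^2}.
\]
This gives $f_j(\theta)>r/(r+1)>1/2$. \qed
\end{proof}

\begin{theorem}\label{th:two}
Suppose that every $c_j'$ is log-concave on $(0,1]$, and let $H\subseteq G$ be networks. There is a set $S$ of at most two defenders, all exposed in $H$, such that $U(H+S)\le U(G)$. If every $c_j'$ is concave, then $S$ can be chosen with $|S|\le1$.
\end{theorem}

\begin{proof}
If $U(G)=0$, take $S=\emptyset$. Otherwise let $u=U(G)$ and
\[
S=\big\{j:\ \ell_j(\theta_j^G(u))<\ell_j(\theta_j^H(u))\big\}.
\]
Every $j\in S$ is exposed in $H$ and has $\theta_j^G(u)<\theta_j^H(u)$. By Lemma~\ref{lem:peak}, its yield in $G$ at level $u$ exceeds $u/e$, and exceeds $u/2$ in the concave case. The yields sum to $u$, so $|S|\le2$, and $|S|\le1$ in the concave case. By Lemma~\ref{lem:barrier}(c), Lemma~\ref{lem:peak} and the definition of $S$,
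\[
L_{H+S}(u)=\sum_{j\in S}\ell_j(u)+\sum_{j\notin S}\ell_j(\theta_j^H(u))\le L_G(u)=u.
\]
By Observation~\ref{obs:compare}, $U(H+S)\le u$. \qed
\end{proof}

Note that the links of $H+S$ need not belong to $G$. The next example shows that two links can be necessary and that log-concavity cannot be dropped.

\begin{example}
Let $H$ consist of the links $\{0,1\}$ and $\{1,j\}$ for $j\ge2$. Let $b_1$ be the smallest value and let all losses be $1$. In any $G\supseteq H$, the barrier of $j\ge2$ is $0$ if $j$ is linked to $0$, and is $b_1$ otherwise. Suppose that $0<U(G)<b_1$ and that $\ell_j$ is strictly increasing on $[U(G),b_1]$, for all $G\supseteq H$ and $j\ge2$. By Observation~\ref{obs:compare}, each new link $\{0,j\}$ then strictly lowers $U$, and all $n-1$ of them are needed to minimize it. This happens in both of the following games.
\begin{enumerate}
\item[(i)] Let $n=3$, $c_j(x)=x^3/3$ and $(b_1,b_2,b_3)=(10,31,32)$. Here $\ell_j$ is strictly increasing on $[0,b_j/3]$, and $L_G(10)/10=(21/31)^2+(22/32)^2<1$.
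\item[(ii)] Let $n\ge3$, $b_1=2$ and $b_j\in[4,5]$ for $j\ge2$. Let $c_j'(x)=3x/(2n-2)$ on $[0,4/5]$, continued linearly to $c_j'(1)=1$. Here $\ell_j$ is strictly increasing on $[1,2]$ for $j\ge2$, while $L_G(1)\ge9/8$ and $L_G(2)\le9/5$. So $1<U(G)<2$.
\end{enumerate}
\end{example}

\section{Bounds on the Braess Ratio}

\subsection{Concave Marginal Costs}

For $\delta\in(0,1]$ let
\[
\beta(\delta)=\max_{0\le s\le1}\frac{s\,\big(2+(1-\delta)s-s^2\big)}{2-\delta}.
\]
The derivative of the numerator in $s$ is concave, and equals $2$ at $s=0$ and $1-2\delta$ at $s=1$. So $\beta(\delta)=1$ for $\delta\le1/2$. For $\delta>1/2$ we have $\beta(\delta)>1$, and the maximum is attained at
\begin{equation}\label{eq:sstar}
s=\frac{1-\delta+\sqrt{(1-\delta)^2+6}}3\in\Big[\sqrt{2/3},\,1\Big).
\end{equation}
In particular, $\beta(1)=4\sqrt6/9$.

\begin{theorem}\label{th:concave}
Let $\delta\in(0,1]$. Suppose that every $c_j'$ is concave and that $d_j\le\delta c_j'(1)$ for all $j$. Then $U(H)\le\beta(\delta)\,U(G)$ for all networks $H\subseteq G$. For every $\delta$, equality holds in a game with two defenders and quadratic costs. In particular, the largest Braess ratio of a game with concave marginal costs is $4\sqrt6/9$.
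\end{theorem}

\begin{proof}
Suppose that $U(H)>U(G)$. By Theorem~\ref{th:two}, we may assume that $G=H+\{m\}$, where $m$ is exposed in $H$. Scale the values so that $U(G)=1$, and let $R=U(H)>1$ and $a=\tau_m(H)<b_m$. By Lemma~\ref{lem:barrier}(c), the two networks differ only in the barrier of $m$. If $a\le R$, then $L_G(R)=L_H(R)=R$, which is impossible. Thus $1<R<a<b_m$.

We bound from below the terms of the identity
\begin{equation}\label{eq:sumT}
a^2-R=a^2L_G(1)-L_H(R)=\sum_jT_j,
\qquad
T_j=a^2\ell_j(\theta_j^G(1))-\ell_j(\theta_j^H(R)).
\end{equation}
Put $w=1/\delta$, $\varphi_j(\theta)=\ell_j(\theta)/\theta^2$ and $\psi_j(\theta)=(1/\theta-1/b_j)^+$. On $(0,b_j]$,
\[
\varphi_j(\theta)-w\psi_j(\theta)=\frac{f_j(\theta)-w}{\theta}+\frac w{b_j}.
\]
The function $f_j-w$ is concave on $[0,b_j]$ and nonnegative at $0$, so the right-hand side is nonincreasing. The left-hand side vanishes for $\theta\ge b_j$. Therefore
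\begin{equation}\label{eq:mono}
\varphi_j-w\psi_j\ \text{ is nonnegative and nonincreasing on }(0,\infty).
\end{equation}
For defender $m$ this gives
\begin{equation}\label{eq:Tm}
T_m=a^2\big(\varphi_m(1)-\varphi_m(a)\big)\ge wa^2\Big(1-\frac1a\Big).
\end{equation}

For $j\ne m$, write $\theta=\theta_j^G(1)=\theta_j^H(1)$ and $\theta'=\theta_j^H(R)$. Then $1\le\theta\le\theta'\le R\theta$. By~\eqref{eq:mono} and $a>R$,
\[
a^2\varphi_j(\theta)-R^2\varphi_j(\theta')\ge w\big(a^2\psi_j(\theta)-R^2\psi_j(\theta')\big)\ge0.
\]
Since $T_j\ge\theta^2\big(a^2\varphi_j(\theta)-R^2\varphi_j(\theta')\big)$ and $\theta\ge1$, it follows that
\begin{equation}\label{eq:Tj}
T_j\ge w\Big(a^2\psi_j(\theta_j^H(1))-R^2\psi_j(\theta_j^H(R))\Big)\ge0.
\end{equation}

By Lemma~\ref{lem:barrier}, the defender with value $a$ has a chain $k_1,\dots,k_r$ in $H$. This chain avoids $m$, because $b_m>a$. At any level $u\le a$, in the notation of~\eqref{eq:chain},
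\[
\sum_i\psi_{k_i}(\theta_{k_i}^H(u))=\sum_i\Big(\frac1{t_{i-1}}-\frac1{t_i}\Big)=\frac1u-\frac1a.
\]
In~\eqref{eq:sumT}, use~\eqref{eq:Tm} for $m$, the first inequality of~\eqref{eq:Tj} on the chain, and $T_j\ge0$ for all other defenders. We get
\[
\delta(a^2-R)\ge2a^2\Big(1-\frac1a\Big)-R^2\Big(\frac1R-\frac1a\Big).
\]
With $s=R/a\in(0,1)$, this reads $(2-\delta)a\le2+(1-\delta)s-s^2$. Hence $R=sa\le\beta(\delta)$.

We turn to equality. For $\delta\le1/2$ take $H=G$. For $\delta>1/2$ take $s$ from~\eqref{eq:sstar} and define $a$ and $b$ by
\[
(2-\delta)a=2+(1-\delta)s-s^2,\qquad\frac1a+\frac1b=2-\delta.
\]
Then $R=sa=\beta(\delta)$ satisfies $1<R<a$, and so $b>0$. Since $s>1-\delta$, we have $a<2/(2-\delta)$, and so $a<b$. Take two defenders with values $a$ and $b$, losses $\delta$ and quadratic costs. Let $H$ be the line $0,1,2$ and let $G$ be the triangle. Then
\[
L_G(1)=\frac1\delta\Big(2-\frac1a-\frac1b\Big)=1,
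\qquad
L_H(R)=\frac1\delta\Big(R-\frac{R^2}a+a-\frac{a^2}b\Big)=R.
\]
Thus $U(G)=1$ and $U(H)=\beta(\delta)$. \qed
\end{proof}

\begin{example}
Take $b_1=1$, $b_2=3$, unit losses and quadratic costs. On the line $0,1,2$ the attacker obtains $\sqrt{2/3}$. After the link $\{0,2\}$ is added, she obtains $3/4$. The ratio is $4\sqrt6/9$.
\end{example}

The constant does not come from selecting the highest equilibrium payoff. For $\delta<1$ the payoff is unique, and $\beta(\delta)\to4\sqrt6/9$ as $\delta\to1$. Taking $G$ to be complete in Theorem~\ref{th:concave} gives the following.

\begin{corollary}
If all marginal costs are concave, the complete network gives the attacker at least $3\sqrt6/8>0.918$ times her payoff on any other network.
\end{corollary}

\subsection{An Arbitrary Common Cost Function}

Let all defenders have the same cost function $c$, and let $0<d\le c'(1)$. Denote by $B(c,d)$ the supremum of the Braess ratio over all $n$, all values, all losses $d_j\le d$ and all pairs of networks. Define
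\[
\rho(c,d)=\sup\left\{\frac{(1-y)\,c'(y)}{(1-x)\,c'(x)}:\ 0<y\le x<1,\ c'(x)\le d\right\}.
\]
This quantity is finite for $d<c'(1)$ and infinite for $d=c'(1)$.

\begin{theorem}\label{th:common}
For every common cost function $c$ the following hold.
\begin{enumerate}
\item[(a)] $B(c,d)\le\rho(c,d)$ for all $d$.
\item[(b)] If $\liminf_{x\to0}c(x)/x^2=0$, then $B(c,d)=\rho(c,d)$ for all $d$.
\item[(c)] If $\liminf_{x\to0}c(x)/x^2>0$, then $B(c,c'(1))<\infty$.
\end{enumerate}
In particular, the Braess ratio is bounded over all games with cost $c$ if and only if $c(x)=\Omega(x^2)$ near $0$.
\end{theorem}

\begin{proof}
For (a) and (c), let $U(G)=1<R=U(H)$. Write $\theta_j=\theta_j^G(1)$ and $\theta_j'=\theta_j^H(R)\ge\theta_j$. Thus $\sum_j\ell_j(\theta_j)=1$ and $\sum_j\ell_j(\theta_j')=R$.

(a) Suppose that $\ell_j(\theta_j')>0$, and put $x=1-\theta_j/b_j$ and $y=1-\theta_j'/b_j$. Then $0<y\le x<1$. Also $g_j(x)\le\ell_j(\theta_j)\le1$, so $c'(x)\le d$. Hence $\ell_j(\theta_j')\le\rho(c,d)\,\ell_j(\theta_j)$. Summing over $j$ gives the claim.

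(b) Fix $0<y<x<1$ with $c'(x)\le d$. Give every defender the loss $c'(x)$, so that $g_j=g=c'/c'(x)$. Put $b=1/(1-x)$ and $a=(1-y)b\in(1,b)$. For $z\in(0,1)$, let $N$ be the least integer with $a(1-z)^N\le1$. Let $H$ be the line that starts at $0$ and has the values
\[
a(1-z)^N,\ a(1-z)^{N-1},\ \dots,\ a,\ b,
\]
in this order. Let $m$ be its last node and let $G=H+\{m\}$.

Fix $u\in(1,b)$. In $G$, at level $u$, the first defender yields $0$ and every other defender $j\ne m$ yields at most $b_jg(z)$. Hence
\[
L_G(u)\le a\,\frac{g(z)}z+u\,g(1-u/b).
\]
Here $g(1-u/b)<g(x)=1$. Since $zc'(z)\le c(2z)$, we can choose $z$ with $g(z)/z$ as small as we like. For such $z$ we have $U(G)\le u$.

In $H$ the barrier of $m$ is $a$. At the level $\ell_m(a)\le a$, defender $m$ alone yields $\ell_m(a)$. So
\[
U(H)\ge\ell_m(a)=\frac{(1-y)c'(y)}{(1-x)c'(x)}.
\]
Letting $u\to1$ and taking the supremum over $x$ and $y$ proves (b).

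(c) Let $g=c'/c'(1)$, so that $g_j\ge g$. Since $xc'(x)\ge c(x)$, there is $\lambda\in(0,1]$ with $g(x)\ge\lambda x$ on $[0,1]$. Define $\Lambda>1$ by $g(1-1/\Lambda)=1/2$. We show that $R\le1+\Lambda/\lambda$.

Call $j$ \emph{steep} if $b_j>\Lambda\theta_j$. A steep defender has $\ell_j(\theta_j)>1/2$, so there is at most one. If $j$ is not steep, then either $\ell_j(\theta_j')=0$ or $\theta_j'<b_j\le\Lambda\theta_j$. In both cases $\ell_j(\theta_j')\le\Lambda\ell_j(\theta_j)$. So $R\le\Lambda$ unless there is a steep defender $m$ with $\theta_m'<b_m$. Suppose that there is one.

First let $\theta_m'=R$. Then $1\le\theta_m\le R<b_m$ and $1<R$, which imply $f_m(R)<\ell_m(\theta_m)\le1$. Summing over $j\ne m$ gives
\[
R\big(1-f_m(R)\big)\le\Lambda\big(1-\ell_m(\theta_m)\big)\le\Lambda\big(1-f_m(R)\big),
\]
so again $R\le\Lambda$.

Now let $\theta_m'=\tau_m(H)=a>R$. The defender with value $a$ is exposed in $H$, and hence in $G$. Its chain in $G$ avoids $m$, so it contains no steep defender. By~\eqref{eq:chain} at level $1$,
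\[
1\ge\sum_i\lambda\,\frac{t_{i-1}}{t_i}\,(t_i-t_{i-1})\ge\frac\lambda\Lambda(a-1).
\]
Thus $R<a\le1+\Lambda/\lambda$. \qed
\end{proof}

For example, cubic costs $c(x)=x^3/3$ have $B(c,d)=4/\big(27d(1-\sqrt d)\big)$ for $4/9\le d<1$, and $B(c,d)=1$ for $d\le4/9$.

\subsection{Power Costs}

Let $c_j(x)=x^{p+1}/(p+1)$ for all $j$. The case $p\le1$ is covered by Theorem~\ref{th:concave}. For $p>1$, let $B_p(n)$ be the supremum of the Braess ratio over all games with $n$ defenders, these costs, and losses in $(0,1]$. Put
\[
\mu=\max_{0\le t\le1}\sqrt t\,(1-t)^p=\frac{(2p)^p}{(2p+1)^{p+1/2}}.
\]
The maximum is attained at $t=1/(2p+1)$.

\begin{theorem}\label{th:power}
For every fixed $p>1$,
\[
B_p(n)=(1+o(1))\,\mu\,(n/p)^{(p-1)/2}\qquad\text{as }n\to\infty.
\]
The lower bound holds with unit losses, $H$ a line and $G$ a cycle.
\end{theorem}

\begin{proof}
We start with the lower bound. Fix $\eta\in(0,1)$, and let $N=n-1$ and $M=(N/p)^{p-1}$. Define $a,b>0$ by $ab=\eta M$ and $a/b=1/(2p+1)$. For large $n$ we have $a>1$. Put $h=(a^{1/p}-1)/N$, $b_i=(1+ih)^p$ for $i\le N$, and $b_n=b$. Let all losses be $1$, let $H$ be the line $0,1,\dots,n$, and let $G=H+\{n\}$.

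For $i\le N$ write $y=1+(i-1)h$. By Bernoulli's inequality, the yield of $i$ in $G$ at level $1$ is
\[
y^p\left(1-\Big(\frac y{y+h}\Big)^p\right)^p\le(ph)^p\le\frac{p^pa}{N^p}.
\]
These yields sum to at most $pa/M=\eta p/b$. So $L_G(1)\le\eta p/b+(1-1/b)^p$. This is below $1$ for large $n$, because $b\to\infty$. Thus $U(G)<1$. As in the proof of Theorem~\ref{th:common}(b),
\[
U(H)\ge\ell_n(a)=a(1-a/b)^p=\mu\sqrt{\eta M}.
\]
Letting $\eta\to1$ gives the lower bound.

For the upper bound, consider a pair of networks with ratio above $2p$. The function $x^p$ is log-concave, so by Theorem~\ref{th:two} we may assume that $G=H+S$, where all defenders in $S$ are exposed in $H$. Scale the values so that $U(G)=1$ and $U(H)=R>2p$. Put $\varepsilon=(p/R)^{1/p}<1$.

Some $m\in S$ has $\tau_m(H)>R$, since otherwise $L_G(R)=L_H(R)=R$. Any such $m$ has $b_m>R$, and so $\ell_m(1)\ge(1-1/R)^p>1/2$. Hence $m$ is unique, and $\theta_j^G(R)=\theta_j^H(R)$ for all $j\ne m$. Write $a=\tau_m(H)$ and $b=b_m$, so that $R<a<b$.

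Let $\kappa$ be the total yield of the defenders $j\ne m$ in $G$ at level $1$. Since $\kappa=1-(1-1/b)^p/d_m\ge0$, we have
\[
\kappa\le\frac pb
\qquad\text{and}\qquad
\frac1{d_m}\le(1-1/b)^{-p}\le(1-\varepsilon)^{-p}.
\]
A yield divided by the level is nonincreasing in the level. So the same defenders yield at most $R\kappa\le p$ at level $R$, both in $G$ and in $H$. Therefore
\begin{equation}\label{eq:Rpower}
R=L_H(R)\le p+\frac a{d_m}\Big(1-\frac ab\Big)^p\le p+(1-\varepsilon)^{-p}\mu\sqrt{ab}.
\end{equation}

It remains to bound $ab$. The defender with value $a$ has a chain in $G$, of length at most $n$, that avoids $m$. With the notation of~\eqref{eq:chain} at level $1$, put $y_i=1-t_{i-1}/t_i$ and $z_i=t_{i-1}^{1/p}y_i$. Then $\sum_iz_i^p\le\kappa\le p/b$, and in particular $y_i\le z_i\le\varepsilon$. By concavity of $t\mapsto t^{1/p}$,
\[
t_i^{1/p}-t_{i-1}^{1/p}\le\frac{t_{i-1}^{1/p}}p\cdot\frac{t_i-t_{i-1}}{t_{i-1}}=\frac{z_i}{p(1-y_i)}\le\frac{z_i}{p(1-\varepsilon)}.
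\]
Sum over $i$, apply H\"older's inequality, and note that $a^{-1/p}\le\varepsilon$. This gives
\[
(1-\varepsilon)\,a^{1/p}\le a^{1/p}-1\le\frac{n^{1-1/p}\,(p/b)^{1/p}}{p(1-\varepsilon)},
\]
that is, $ab\le(1-\varepsilon)^{-2p}(n/p)^{p-1}$. Together with~\eqref{eq:Rpower}, this shows that for every $R_0>2p$,
\[
B_p(n)\le\max\Big\{R_0,\ p+\big(1-(p/R_0)^{1/p}\big)^{-2p}\,\mu\,(n/p)^{(p-1)/2}\Big\}.
\]
Let $n\to\infty$ and then $R_0\to\infty$. \qed
\end{proof}

\section{Computational Complexity}

In this section the values and losses are rational. With quadratic costs, $L_G$ is a polynomial of degree at most $2$ on each interval between consecutive elements of $\{0,b_1,\dots,b_n\}$. So $U(G)$ is a root of a rational polynomial of degree at most $2$ that can be computed in polynomial time. Two such numbers can be compared exactly in polynomial time.

\subsection{Adding Links}

\begin{theorem}\label{th:add}
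Given a network $H$ with quadratic costs, a network $G\supseteq H$ that minimizes $U(G)$ can be found with $O(n^2)$ arithmetic operations, comparisons and square roots.
\end{theorem}

\begin{proof}
Sort the values and compute the barriers in $H$ with Dijkstra's algorithm. By Theorem~\ref{th:two}, it suffices to compare $H$ with the networks $H+\{m\}$ for exposed $m$. By Lemma~\ref{lem:barrier}(c), the barriers of $H+\{m\}$ are obtained by setting $\tau_m=0$. The formula for the yield of $j$ changes only at the levels $\tau_j$ and $b_j$. For each candidate, one sweep through the sorted values therefore maintains the coefficients of $L$ and finds the positive solution of $L(u)=u$, if there is one, in $O(n)$ operations. \qed
\end{proof}

For arbitrary log-concave marginal costs, the same argument reduces the problem to $O(n^2)$ monotone equations in one variable.

\subsection{Removing Links}

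Theorem~\ref{th:two} does not help in the opposite direction. To place one defender behind another, we must cut all other good routes to him while keeping the routes to the remaining targets.

\begin{theorem}\label{th:remove}
The following problem is NP-complete: given a network $G$ with quadratic costs and unit losses, decide whether some network $H\subseteq G$ on the same nodes has $U(H)>U(G)$.
\end{theorem}

\begin{proof}
The network $H$ is a certificate, so the problem is in NP. We reduce from SAT. Take a formula with variables $v_1,\dots,v_q$ and $N\ge2$ nonempty clauses.

\emph{The network.} The defenders are a gate $k$, a node $m$, one node for each of the $2q$ literals, and one node for each clause. The two literals of $v_i$ form \emph{layer} $i$. The links of $G$ are as follows:
\begin{itemize}
\item node $0$ is linked to $k$, to $m$, and to all literals;
\item each literal in layer $i<q$ is linked to both literals in layer $i+1$;
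\item $k$ is linked to both literals in layer $1$, and $m$ to both literals in layer $q$;
\item each clause is linked to the literals that it contains.
\end{itemize}

\emph{The values.} Let $\varepsilon=1/(20N)$, $a=1+\varepsilon$ and $\sigma=(1-2\varepsilon)/(2a)\in(2/5,1/2)$. Set $b_k=a$ and $b_m=2a$. Give the literals the values $i/(2q+1)$, $i=1,\dots,2q$. Give clause $t\in[N]$ the value $1/(1-y_t)$, where
\[
y_t=\frac{2\sigma(N+t)}{N(3N+1)}.
\]
Then $\sum_ty_t=\sigma$ and $2\varepsilon<y_t<1/3$. So the clause values are distinct and lie in $(1+2\varepsilon,3/2)$. All barriers in $G$ are below $1$, and
\[
L_G(1)=\Big(1-\frac1a\Big)+\Big(1-\frac1{2a}\Big)+\sigma=1.
\]
Thus $U(G)=1$, and $U(H)>U(G)$ if and only if $L_H(1)>L_G(1)$.

\emph{The yields at level $1$.} Every barrier in $H$ is below $1$, equal to $a$, or above $1+2\varepsilon$. Recall that $\ell_j(\theta)=\theta(1-\theta/b_j)^+$. We compare the yields in $H$ with those in $G$.
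\begin{itemize}
\item Literals yield $0$ in both networks.
\item The gate and the clauses have values below $2$, so their functions $\ell_j$ are nonincreasing on $[1,\infty)$ and their yields cannot rise. A clause $j$ whose barrier is at least $a$ loses at least
\[
\ell_j(1)-\ell_j(a)=\varepsilon\Big(\frac{2+\varepsilon}{b_j}-1\Big)\ge\frac\varepsilon3.
\]
\item We have $\ell_m(\theta)\le\ell_m(1)$ for $\theta\ge1+2\varepsilon$. So the yield of $m$ rises only if $\tau_m(H)=a$, and it then rises by $\varepsilon^2/(2a)<\varepsilon/3$.
\end{itemize}
If $\tau_m(H)=a$, then $k$ is exposed by Lemma~\ref{lem:barrier}(a), so its barrier is below $1$ and its yield is unchanged. Consequently, $U(H)>U(G)$ if and only if
\begin{equation}\label{eq:good}
\tau_m(H)=a\quad\text{and every clause has a barrier below $1$ in $H$.}
\end{equation}

Suppose that the formula has a satisfying assignment. Let $H$ consist of the path from $0$ through $k$ and the false literals to $m$, the links from $0$ to the true literals, and one link from each clause to a true literal that it contains. This spanning tree satisfies~\eqref{eq:good}.

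Conversely, let $H$ satisfy~\eqref{eq:good}. Let $Z$ be the set of literals that can be reached from $0$ in $H$ through literals only. Every clause has a neighbour in $Z$, because its barrier is below $1$. A path that attains $\tau_m(H)=a$ visits $k$ and then continues to $m$ through literals only, so this last part meets every layer. None of its literals is in $Z$, since otherwise $\tau_m(H)<1$. Hence $Z$ contains at most one literal of each variable. Setting the literals in $Z$ to true satisfies the formula. \qed
\end{proof}

\section{Conclusions}

The severity of Braess's paradox in attack and defense games depends on how cheap small amounts of protection are. With concave marginal costs, new links can take away at most a fraction $1-3\sqrt6/8\approx8.1\%$ of the attacker's payoff, and two defenders already give the worst case. With power costs of degree above two and losses near the admissible maximum, a long line of defenders with slowly rising values shields the last one while attracting almost no attacks. A single link that bypasses this line then removes almost all of the attacker's payoff.

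Two questions remain open. For quadratic costs, removing no links approximates the attacker's best subnetwork within a factor $4\sqrt6/9$, and exact optimization is NP-hard, but we do not know the best factor achievable in polynomial time. We also do not know the exact worst ratio for a fixed cost $x^{p+1}/(p+1)$ with $p<1$, for which Theorem~\ref{th:concave} gives only an upper bound.

\end{document}
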